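# Wild Refitting on Adaptively Collected Data: The Price of Model-Free Evaluation under Bregman Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Wild refitting bounds the excess risk of a black-box empirical risk minimizer by retraining it on artificial responses. Its existing guarantees do not cover covariates that react to earlier responses, as they do in bandits and reinforcement learning. We determine, up to logarithmic factors, what the method can certify on such data. For every convex symmetric class and every sampling policy, $O(\log n)$ refits at different noise levels give a high-probability bound on the in-sample excess risk under Bregman losses. The bound uses no further knowledge of the class or the policy, and it has no pilot error. The refits estimate a fixed-design complexity profile of the observed covariates, and we prove a matching lower bound for every such profile. When there are polynomially many possible covariates, adaptivity costs only logarithms for entropy exponents $p\le1$, but changes the rate from $n^{-2/(2+p)}$ to $n^{-2/(3p)}$ for $1\le p\le2$. With unrestricted covariates, it has a polynomial cost for every $p$. For arbitrary nonconvex classes on polynomial-size domains, two refits certify a bound of order $G^{2/3}$, where $G$ is the empirical Gaussian complexity. This exponent is optimal.

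## 1 Introduction

Many predictors are trained on data that earlier predictors helped to collect. A recommender decides which items receive ratings, and a reinforcement learning agent decides which states it visits. Optimistic algorithms for these problems need a high-probability bound on the error of the fitted model at the covariates seen so far (Russo and Van Roy, 2013). Such bounds are usually derived from the structure of the function class, which is unavailable for opaque models.

Wainwright (2025) introduced wild refitting to replace structural analysis by calls to the training procedure. Hu and Simchi-Levi (2025a) extended it to Bregman losses and named bandits and reinforcement learning as motivating applications. Both analyses condition on the covariates. That step fails in these applications, because later covariates carry information about earlier noise. A refit with fresh noise measures the difficulty of a fixed-design problem, and the actual problem may be much harder. This leads to the question:

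> *How much can refitting on the observed covariates say about the excess risk when an unknown adaptive policy chose those covariates?*

**Our Contribution.** We answer this question up to logarithmic factors. Refitting at $O(\log n)$ noise levels estimates a sequence that we call the *wild profile*. Theorem 3 converts it into an excess risk bound that holds under every policy. Theorem 7 shows that, for every profile, some class and policy consistent with it make empirical risk minimization (ERM) attain the bound.

For the profile associated with empirical metric entropy $\epsilon^{-p}$, the resulting rates are as follows, with logarithms omitted. The first row is classical. The other two are proved here from above and below.

| Design | $0<p\le 2/3$ | $2/3\le p\le1$ | $1\le p\le2$ |
|---|---|---|---|
| Fixed | $n^{-2/(2+p)}$ | $n^{-2/(2+p)}$ | $n^{-2/(2+p)}$ |
| Adaptive, polynomial-size domain | $n^{-2/(2+p)}$ | $n^{-2/(2+p)}$ | $n^{-2/(3p)}$ |
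| Adaptive, unrestricted domain | $n^{-(2-2p)/(2-p)}$ | $n^{-(1-p)/p}$ | $1$ |

The exponent $p$ refers only to the realized design. No complexity bound is assumed on designs that the policy might have produced instead.

**Paper Structure.** Section 2 reviews earlier work, and Section 3 gives the model. Section 4 describes the algorithm. Sections 5 and 6 state the upper and lower bounds, and Section 7 discusses their limits. The appendices contain the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. The vector $g$ is standard Gaussian, and $\gamma(S)=\mathbb E\sup_{z\in S}\langle g,z\rangle$ is the Gaussian width of $S$. Throughout, $n\ge4$, $\delta\in(0,1)$ and $\Lambda=\lceil\log(100n/\delta)\rceil$. Constants $C$ may change between lines and depend only on the curvature parameters $\alpha,\beta$ below.

## 2 Related Works

Three lines of research are relevant: wild refitting, inference from adaptive data, and approximation of function classes.

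*Wild refitting* was developed for fixed designs by Wainwright (2025) and Hu and Simchi-Levi (2025a, 2025b), and for random designs by Hu and Simchi-Levi (2026). None of these works treats adaptive sampling. The quantity measured by our refits is a Gaussian version of the offset complexity of Liang et al. (2015).

For *adaptive data*, self-normalized inequalities give bounds in terms of the realized design when the class is a Hilbert ball (Abbasi-Yadkori et al., 2011; Janz, 2026). Lattimore (2023) and Chen et al. (2026) study their limits. Foster et al. (2017) obtain unlocalized regret bounds in terms of empirical Rademacher complexity for norms with a martingale decoupling property.

Results for general classes need other information. They use complexities over all possible trees of covariates (Rakhlin et al., 2015), covers of the whole domain (Russo and Van Roy, 2013), or smoothness of the sampling distribution (Block et al., 2024). Sequential likelihood ratios give confidence sets for general models, but their size depends on the regret of an auxiliary online learner (Emmenegger et al., 2023). Our bound depends only on fixed-design refits and holds for every convex symmetric class.

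Our proofs use several ideas from *approximation and learning theory*. The determinant argument in Lemma 4 follows a method of Mityagin and Henkin (1963). Its closest relatives are Ullrich's (2025) comparison of sampling and entropy numbers, and the eluder dimension of Russo and Van Roy (2013). Lemma 5 combines a linearization in the style of Milman and Pisier (1987), multiscale weights like those of Krieg and Ullrich (2021), and compression by voting (Moran and Yehudayoff, 2016; Hanneke et al., 2019). The lower bound starts from the binary-search example behind Littlestone's (1988) dimension.

## 3 Empirical Risk Minimization with Bregman Loss under Adaptive Sampling

Let $\mathcal X$ be finite or countable, and set $b=1+\log|\mathcal X|\in[1,\infty]$. Countability only serves to avoid measurability questions. We observe $(x_t,y_t)_{t\le n}$, where $y_t=f^*(x_t)+w_t$.

**Assumption 1 (sampling).** For some filtration $(\mathcal G_t)$, the covariate $x_t$ is $\mathcal G_{t-1}$-measurable, $w_t$ is $\mathcal G_t$-measurable, and
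$$\mathbb E[e^{\eta w_t}\mid\mathcal G_{t-1}]\le e^{\eta^2/2}\qquad\text{for all }\eta\in\mathbb R.$$

The noise may be asymmetric and heteroskedastic. The policy may be deterministic and need not explore.

**Assumption 2 (loss).** The loss is $\ell(y,v)=D_\phi(y,v)=\phi(y)-\phi(v)-\phi'(v)(y-v)$, where $\phi:\mathbb R\to\mathbb R$ is $\alpha$-strongly convex and $\beta$-smooth. Without loss of generality, $\alpha\le1\le\beta$.

Let $\psi$ be the convex conjugate of $\phi$. We describe a predictor $f$ in the derivative space by $h=\phi'\circ f$, so that $f=\psi'\circ h$.

**Assumption 3 (class).** We have $\mathcal F=\{\psi'\circ h:h\in\mathcal H\}$, where $\mathcal H=-\mathcal H$ is a convex set of functions $\mathcal X\to[-1,1]$. The black box $\mathcal A$ returns an empirical risk minimizer over $\mathcal F$ for any real responses.

**Example.** Under square loss, $\mathcal F=\mathcal H$ can be a bounded ball of any norm, such as a kernel, $\ell_1$, nuclear, total variation or neural variation norm. The evaluator does not need to know which.

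**Example.** Consider a contextual bandit with $q$ actions whose contexts are generated in advance, independently of the noise. After conditioning on the contexts, we may take $\mathcal X=[n]\times[q]$. Then $b=1+\log(nq)$, whatever the dimension of the contexts.

The training error and the in-sample excess risk are
$$\widehat L(f)=\frac1n\sum_{t=1}^n\ell(y_t,f(x_t)),\qquad \mathcal E(f)=\frac1n\sum_{t=1}^nD_\phi(f^*(x_t),f(x_t)).$$

**Proposition 1.** Let $f=\psi'\circ h$, $z=(h(x_t))_t$ and $c=(\phi'(f^*(x_t)))_t$. Then
$$\mathcal E(f)=\widehat L(f)-\widehat L(f^*)+\frac1n\langle w,z-c\rangle,\qquad n\mathcal E(f)\ge\frac{|z-c|^2}{2\beta}.$$

The term $\frac1n\langle w,z-c\rangle$ is the *true optimism*. It is the quantity that we must control.

## 4 Wild Refitting across Noise Scales

Let $K\subset[-1,1]^n$ be the closure of $\{(h(x_t))_{t\le n}:h\in\mathcal H\}$. Define
$$\Omega_\rho(g)=\max_{z\in K}\Big\{\rho\langle g,z\rangle-\tfrac12|z|^2\Big\},\qquad \mathrm{df}(\rho)=\frac{\mathbb E_g\,\Omega_\rho(g)}{\rho^2}.$$
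The function $\mathrm{df}$ counts effective degrees of freedom at noise level $\rho$, with the observed covariates held fixed. The **wild profile** is its inverse:
$$\rho_j=\inf\{\rho>0:\mathrm{df}(\rho)\le j\},\qquad j\in[n].$$

To estimate it, we start from the constant predictor $f_0=\psi'(0)$ and add Gaussian noise to its outputs. This shifts the derivative of the $t$-th loss with respect to $h(x_t)$ by $-\rho g_t$.

> **Algorithm 1: Multiscale wild refitting**
>
> 1. Draw $g\sim N(0,I_n)$ independently of the data. Let $\mathcal R=\{2^in^{-3}:0\le i\le\lceil4\log_2n\rceil\}$.
> 2. For each $\rho\in\mathcal R$, set $y^\diamond_t=f_0+\rho g_t$ and refit $f^\diamond_\rho=\mathcal A((x_t,y^\diamond_t)_{t\le n})$. Record the wild optimism
> $$W_\rho=\sum_{t=1}^n\big[\ell(y_t^\diamond,f_0)-\ell(y_t^\diamond,f_\rho^\diamond(x_t))\big].$$
> 3. For $j\in[n]$, output the least $\hat\rho_j\in\mathcal R$ with $W_{\hat\rho_j}\le4\beta\Lambda j\hat\rho_j^2$. If there is none, output $\max\mathcal R$.

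**Lemma 2.** Fix any design.

(a) The function $\mathrm{df}$ is continuous and nonincreasing, and $\mathrm{df}(\rho)\le\min\{n/2,\gamma(K)/\rho\}$. The sequence $j\rho_j$ is nonincreasing.

(b) Let $C_0=\lceil8\beta/\alpha\rceil+3$. With probability at least $1-\delta/4$, for all $j\in[n]$,
$$\mathrm{df}(\hat\rho_j)\le C_0\Lambda j,\qquad \hat\rho_j\le\max\{2\rho_j,n^{-3}\}.$$

## 5 Bounding the Excess Risk in the Adaptive Design

For a nonnegative sequence $\boldsymbol\rho=(\rho_j)_{j\le n}$, put $a_j=j^{3/2}\rho_j$ and define
$$\mathsf C_{\rm any}(\boldsymbol\rho)=\max_{m\in[n]}\min\Big\{m,\ \sqrt m\,\min_{j\le m}a_j\Big\},$$
$$\mathsf C_{\rm fin}(\boldsymbol\rho)=\max_{m\in[n]}\min\Big\{m,\ \sqrt m\,\min_{j\le m}a_j,\ \frac1{\sqrt m}\max_{j\ge m}a_j\Big\}.$$
The first functional governs arbitrary domains, and the second governs small ones.

**Theorem 3.** There is a constant $C_1=C_1(\alpha,\beta)$ with the following property. Define
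$$U(\boldsymbol\rho)=\frac{C_1\Lambda^6}{n}\min\big\{1+\mathsf C_{\rm any}(\boldsymbol\rho),\ b\,(1+\mathsf C_{\rm fin}(\boldsymbol\rho))\big\}.$$
Under Assumptions 1–3, with probability at least $1-\delta$,
$$\mathcal E(f)\le2\big(\widehat L(f)-\widehat L(f^*)\big)+U(\hat{\boldsymbol\rho})\qquad\text{for all }f\in\mathcal F,$$
and $U(\hat{\boldsymbol\rho})\le2U(\boldsymbol\rho)$, where $\boldsymbol\rho$ is the wild profile of the realized design. In particular, if $f^*\in\mathcal F$, then on this event the empirical risk minimizer $\hat f$ satisfies
$$\mathcal E(\hat f)\le U(\hat{\boldsymbol\rho}).$$

The bound $U(\hat{\boldsymbol\rho})$ contains neither a pilot error nor an unknown localization radius. A union bound over $n$ makes it valid at all times. If $K$ happens to span only $d$ dimensions, then $\rho_j=0$ for $j\ge d$, and the bound is $O(\Lambda^6d/n)$.

The proof rests on two deterministic covering lemmas. A *forecaster* is a real function $\pi$ of finite covariate sequences. On a design, it produces the vector $(\pi(x_1,\dots,x_t))_{t\le n}$, which is predictable under every policy. The distance from $h$ to a set of forecasters is the least Euclidean distance between $(h(x_t))_t$ and their vectors. In both lemmas, the set of forecasters is chosen before the design is known.

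**Lemma 4 (covering through convexity).** For each integer $d\ge1$, there is a set $\Pi^{A}_d$ of forecasters with $\log|\Pi_d^A|\le Cd\log^2n$ and the following property. On every design, and for every $\rho\in\mathcal R$ with $\mathrm{df}(\rho)\le d$, each $h\in\mathcal H$ is within
$$Cd^{3/2}\rho\log n+1/n$$
of $\Pi_d^A$.

**Lemma 5 (covering through compression).** Suppose $b<\infty$. For each integer $d\ge1$, there is a set $\Pi_d^B$ of forecasters with $\log|\Pi_d^B|\le Cbd\log^2n$ and the following property. On every design, and for every $A>0$ such that
$$\mathrm{df}(Aj^{-3/2})\le j\qquad\text{for }j=d,2d,4d,\dots,$$
each $h\in\mathcal H$ is within $C(A/d)\log^{5/2}n+1/n$ of $\Pi^B_d$.

Informally, if the design were known in advance, about $m$ numbers would describe an element of $K$ to accuracy $a_m/m$. Lemma 4 loses a factor $m$ when the design is revealed one point at a time. Lemma 5 avoids that loss if $a_j$ is nonincreasing, at the price of storing about $m$ covariates. Chaining these approximations produces the two functionals.

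The theorem also applies to classes with no convexity, such as deep networks.

**Corollary 6.** Drop convexity and symmetry from Assumption 3. Suppose $b<\infty$ and $f^*\in\mathcal F$, and let
$$G=\frac1n\,\mathbb E_g\sup_{h\in\mathcal H}\Big|\sum_{t=1}^ng_th(x_t)\Big|.$$
With probability at least $1-\delta$,
$$\mathcal E(\hat f)\le Cb\Lambda^6\big(G^{2/3}+1/n\big).$$
Moreover, two calls to $\mathcal A$ estimate $G$ within $C\sqrt{\Lambda/n}$ with probability at least $1-\delta$.

## 6 Bounding the Excess Risk from Below

Call a nonnegative sequence $\bar{\boldsymbol\rho}=(\bar\rho_j)_{j\le n}$ *admissible* if $j\bar\rho_j$ is nonincreasing. By Lemma 2(a), every wild profile is admissible.

**Theorem 7.** Let $\bar{\boldsymbol\rho}$ be admissible, and consider either of the following cases:

1. $\kappa=\mathsf C_{\rm any}(\bar{\boldsymbol\rho})$ and $\mathcal X=[n]\times[2^n]$;
2. $\kappa=\mathsf C_{\rm fin}(\bar{\boldsymbol\rho})$ and $\mathcal X=[n]\times[5n]$.

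Suppose $\kappa\ge2$. Under square loss and independent $N(0,1)$ noise, there exist a class satisfying Assumption 3, a target $f^*\in\mathcal F$ and a deterministic policy such that:

- on every realized design, $\rho_j\le\bar\rho_j$ for all $j$;
- with probability at least $1/8$,
$$\mathcal E(\hat f)\ge\frac{\kappa}{Cn\sqrt{\log n}}.$$

This is a lower bound on the actual error. It therefore constrains every valid certificate, even one with unlimited refits and full knowledge of the instance. In both cases, Theorem 3 is optimal up to logarithms over the instances whose profile is at most $\bar{\boldsymbol\rho}$.

**Illustration of Theorems 3 and 7.** Take $\bar\rho_j=\sqrt n\,j^{-1/2-1/p}$ with $0<p\le2$. This corresponds to $\mathrm{df}(\rho)=(n/\rho^2)^{p/(2+p)}$, the usual order for entropy $\epsilon^{-p}$. Here $a_j=\sqrt n\,j^{1-1/p}$.

If $p\le1$, then $a_j$ is nonincreasing. Balancing $m$ with $a_m/\sqrt m$ gives $\mathsf C_{\rm fin}\asymp n^{p/(2+p)}$. Also,
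$$\mathsf C_{\rm any}=\max_{m\in[n]}\min\{m,\sqrt n\,m^{3/2-1/p}\},$$
which has order $n^{p/(2-p)}$ for $p\le2/3$ and equals $n^{2-1/p}$ for $2/3\le p\le1$.

If $p\ge1$, then $a_j$ is nondecreasing and $\mathsf C_{\rm any}=n$. Balancing $m$ with $a_n/\sqrt m$ gives $\mathsf C_{\rm fin}\asymp n^{1-2/(3p)}$. Dividing by $n$ yields the table in Section 1.

Finally, take $\bar\rho_j=n\bar G/j$ with $n^{-1/2}\le\bar G\le1$. Then $\mathsf C_{\rm fin}\ge\lfloor n\bar G^{2/3}\rfloor$. Since $\mathrm{df}(\rho)\ge\gamma(K)/\rho-n/(2\rho^2)$, the condition $\rho_1\le n\bar G$ implies $G\le\frac32\bar G$. Hence the exponent $2/3$ in Corollary 6 cannot be improved.

## 7 Discussion

Refitting on the observed covariates remains informative under adaptive sampling. Our bounds draw on noise levels far below that of the data, because the lower-bound policies exploit structure that contributes little to the fixed-design error.

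The results have several limits. The constants and the factor $\Lambda^6$ are not optimized, so the theorems identify rates and do not yet give a numerically sharp procedure. The certificate needs exact refits and a known ceiling on the noise. It concerns in-sample error and does not adapt to the position of $f^*$ in the class. Its optimality is a worst-case statement for each profile, so further information about a particular class can improve it. Finally, we have not determined the sharp dependence on $b$ between polynomial and exponential domain sizes.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- M. Anthony and P. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- A. Block, A. Rakhlin and A. Shetty (2024). On the performance of empirical risk minimization with smoothed data. *COLT*.
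- F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
- N. Emmenegger, M. Mutný and A. Krause (2023). Likelihood ratio confidence sets for sequential decision making. *NeurIPS*.
- D. Foster, A. Rakhlin and K. Sridharan (2017). ZigZag: A new approach to adaptive online learning. *COLT*.
- S. Hanneke, A. Kontorovich and M. Sadigurschi (2019). Sample compression for real-valued learners. *ALT*.
- H. Hu and D. Simchi-Levi (2025a). Perturbing the derivative: Wild refitting for model-free evaluation of machine learning models under Bregman losses. arXiv preprint.
- H. Hu and D. Simchi-Levi (2025b). Perturbing the derivative: Doubly wild refitting for model-free evaluation of opaque machine learning predictors. arXiv:2511.18789.
- H. Hu and D. Simchi-Levi (2026). Interleaved resampling and refitting: Data and compute-efficient evaluation of black-box predictors. arXiv:2603.14218.
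- D. Janz (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.
- D. Krieg and M. Ullrich (2021). Function values are enough for $L_2$-approximation. *Foundations of Computational Mathematics*.
- T. Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- T. Liang, A. Rakhlin and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- V. Milman and G. Pisier (1987). Gaussian processes and mixed volumes. *Annals of Probability*.
- B. Mityagin and G. Henkin (1963). Inequalities between $n$-diameters. *Proceedings of the Seminar on Functional Analysis*, Voronezh.
- S. Moran and A. Yehudayoff (2016). Sample compression schemes for VC classes. *Journal of the ACM*.
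- G. Pisier (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.
- A. Rakhlin, K. Sridharan and A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*.
- D. Russo and B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- M. Ullrich (2025). Sampling and entropy numbers in the uniform norm. arXiv preprint.
- M. Wainwright (2019). *High-Dimensional Statistics*. Cambridge University Press.
- M. Wainwright (2025). Wild refitting for black box prediction. arXiv:2506.21460.

## Appendix A: Supporting Lemmas

We use the following standard results. See Wainwright (2019) for background on (F1)–(F3).

**(F1) Gaussian concentration.** If $Z$ is a 1-Lipschitz function of $g$, then $\operatorname{Var}Z\le1$ and $\mathbb P(|Z-\mathbb EZ|>\sqrt{2x})\le2e^{-x}$.

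**(F2) Gaussian comparison.** If centered Gaussian vectors satisfy $\operatorname{Cov}X\preceq\operatorname{Cov}Y$, then $\mathbb E\|X\|\le\mathbb E\|Y\|$ for every seminorm. Thus $\gamma(MS)\le\|M\|_{\rm op}\gamma(S)$ for symmetric $S$. Also, the absolute convex hull of $N$ vectors of length at most $r$ has width at most $r\sqrt{2\log(2N)}$.

**(F3) Sudakov's inequality.** A bounded set $S$ can be covered by at most $\exp(C\gamma(S)^2/r^2)$ Euclidean balls of radius $r$.

**(F4) Pisier's inequality** (Pisier, 1989, Chapter 2). For every seminorm on $\mathbb R^n$ and every square-integrable $F:\mathbb R^n\to\mathbb R^n$, the matrix $M=\mathbb E[F(g)g^\top]$ satisfies
$$\mathbb E\|Mg\|\le C\log(n+1)\,(\mathbb E\|F(g)\|^2)^{1/2}.$$

**(F5) Sign patterns** (Anthony and Bartlett, 1999, Chapters 3 and 11). Let $E\subset\mathbb R^N$ be a subspace with $\dim E\le v$, where $1\le v\le N$, and let $q\in\mathbb R^N$. As $u$ ranges over $E$, there are at most $(eN/v)^v$ sets $\{l:u_l>q_l\}$.

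**(F6) Exponential supermartingale.** Under Assumption 1, if $u$ is predictable and $\eta,x>0$, then
$$\mathbb P\big(\langle w,u\rangle>\tfrac\eta2|u|^2+x/\eta\big)\le e^{-x}.$$
This is Markov's inequality for $\exp(\eta\langle w,u\rangle-\eta^2|u|^2/2)$.

## Appendix B: Proofs in Sections 3 and 4

**Proof of Proposition 1.** Fenchel duality gives
$$\ell(y,\psi'(z))=\phi(y)+\psi(z)-yz,\qquad D_\phi(\psi'(c),\psi'(z))=D_\psi(z,c).$$
Since $y_t=\psi'(c_t)+w_t$, the difference of the $t$-th losses of $f$ and $f^*$ is $D_\psi(z_t,c_t)-w_t(z_t-c_t)$. Summation gives the identity. The conjugate $\psi$ is $1/\beta$-strongly convex and $1/\alpha$-smooth, so
$$\frac{(z-c)^2}{2\beta}\le D_\psi(z,c)\le\frac{(z-c)^2}{2\alpha}.\tag{1}$$
This gives the inequality. ∎

**Proof of Lemma 2.** (a) We have
$$\mathrm{df}(\rho)=\mathbb E\max_{z\in K/\rho}\Big\{\langle g,z\rangle-\frac{|z|^2}2\Big\},\qquad \rho\,\mathrm{df}(\rho)=\mathbb E\max_{z\in K}\Big\{\langle g,z\rangle-\frac{|z|^2}{2\rho}\Big\}.$$
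The first expression is nonincreasing and at most $n/2$. The second is nondecreasing and at most $\gamma(K)$. The two monotonicity properties imply continuity. Whenever $\rho_j>0$, we have $j\rho_j=\rho_j\,\mathrm{df}(\rho_j)$. Since $\rho_j$ is nonincreasing in $j$, so is $j\rho_j$.

(b) The calculation in Proposition 1 gives
$$W_\rho=\max_{z\in K}\Big\{\rho\langle g,z\rangle-\sum_tD_\psi(z_t,0)\Big\}.\tag{2}$$
By (1), $\Omega_{\alpha\rho}/\alpha\le W_\rho\le\Omega_{\beta\rho}/\beta$. Since $\Omega_\rho/\rho^2$ is nonincreasing and $\alpha\le1\le\beta$,
$$\alpha\Omega_\rho\le W_\rho\le\beta\Omega_\rho.$$

The maximizer $z(g)$ in $\Omega_\rho$ is the projection of $\rho g$ onto $K$, and $\nabla\Omega_\rho=\rho z(g)$. Because $0\in K$, we have $\langle\rho g-z(g),z(g)\rangle\ge0$. Consequently,
$$|z(g)|^2\le2\Omega_\rho(g),\qquad Z=\sqrt{2\Omega_\rho}/\rho\ \text{ is 1-Lipschitz}.\tag{3}$$
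By (F1), with probability at least $1-2|\mathcal R|e^{-\Lambda}\ge1-\delta/4$, we have $|Z-\mathbb EZ|\le\sqrt{2\Lambda}$ at every grid point. Since $\mathbb EZ^2=2\,\mathrm{df}(\rho)$ and $\operatorname{Var}Z\le1$, this implies
$$\Omega_\rho/\rho^2\le2\,\mathrm{df}(\rho)+2\Lambda,\qquad \mathrm{df}(\rho)\le2\Omega_\rho/\rho^2+3\Lambda.$$

By the first inequality, every grid point $\rho\ge\rho_j$ passes the test in step 3 of Algorithm 1. Such a point exists because $\rho_j\le\gamma(K)\le n$. Hence $\hat\rho_j\le\max\{2\rho_j,n^{-3}\}$. The second inequality gives $\mathrm{df}(\hat\rho_j)\le8(\beta/\alpha)\Lambda j+3\Lambda\le C_0\Lambda j$. ∎

## Appendix C: Proofs in Section 5

### C.1 Proof of Theorem 3

We use Lemmas 4 and 5, whose proofs are in Appendix E. Apply Lemma 2(b) conditionally on the design, and work on its event. With $\hat a_j=j^{3/2}\hat\rho_j$, we have $\hat a_j\le2a_j+n^{-3/2}$. Thus $\mathsf C(\hat{\boldsymbol\rho})\le2\mathsf C(\boldsymbol\rho)+1$ for both functionals, and $U(\hat{\boldsymbol\rho})\le2U(\boldsymbol\rho)$.

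We treat the two terms in $U$ in parallel. For the first, set
$$\bar b=1,\qquad\kappa=1+\mathsf C_{\rm any}(\hat{\boldsymbol\rho}),\qquad\Pi_m=\bigcup_{j\le m}\Pi^A_{C_0\Lambda j}.$$
For the second, when $b<\infty$, set $\bar b=b$ and $\kappa=1+\mathsf C_{\rm fin}(\hat{\boldsymbol\rho})$, and add $\Pi^B_{C_0\Lambda m}$ to $\Pi_m$. In both cases, $\Pi_m$ is deterministic and $\log|\Pi_m|\le C\bar b\Lambda^3m$.

**Step 1: approximation.** By Lemma 4, every $h$ is within $C\Lambda^3\min_{j\le m}\hat a_j+1/n$ of $\Pi_m$.

In the second case, Lemma 5 also applies, with $d=C_0\Lambda m$ and $A=(C_0\Lambda)^{3/2}\max_{j\ge m}\hat a_j$. Indeed, if $2^im\le n$, then $A(2^id)^{-3/2}\ge\hat\rho_{2^im}$, and Lemma 2(b) gives its hypothesis. For larger $i$, use $\mathrm{df}\le n/2$. The distance is therefore also at most $C\Lambda^3m^{-1}\max_{j\ge m}\hat a_j+1/n$.

If $\kappa\le m\le n$, the minimum in the relevant functional is not attained by its first entry. So every $h$ is within
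$$\epsilon_m=C\Lambda^3\kappa/\sqrt m\tag{4}$$
of $\Pi_m$.

**Step 2: a uniform martingale event.** Let $m$ range over powers of two in $[n]$. Consider the predictable vectors $u=\pi-c$ with $\pi\in\Pi_m$, where $c$ is as in Proposition 1. When $2m\le n$, also consider $u=\pi'-\pi$ with $\pi'\in\Pi_{2m}$. Let $\eta$ be either $1/(4\beta)$ or one of the numbers $2^i\Lambda^{-3/2}$ with $1\le2^i\le n$.

By (F6) and a union bound, with probability at least $1-\delta/4$, all these choices satisfy
$$\langle w,u\rangle\le\frac\eta2|u|^2+\frac{C\bar b\Lambda^3m}{\eta}.\tag{5}$$
Also, $|w|^2\le2n\Lambda$ with probability at least $1-2ne^{-\Lambda}\ge1-\delta/4$. Counting both cases and Lemma 2(b), the total failure probability is at most $\delta$.

**Step 3: chaining.** Fix $h\in\mathcal H$ with vector $z$. We claim that
$$\langle w,z-c\rangle\le\frac{|z-c|^2}{4\beta}+C\bar b\Lambda^6\kappa.\tag{6}$$
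Let $m_0$ be the least power of two with $m_0\ge\kappa$. If $m_0>n$, then $\kappa>n/2$, and (6) follows from $\langle w,z-c\rangle\le|z-c|^2/(4\beta)+\beta|w|^2$.

Otherwise, let $m_1$ be the largest power of two in $[n]$. For each power of two $m\in[m_0,m_1]$, choose $\pi_m\in\Pi_m$ as in (4), and write
$$z-c=(\pi_{m_0}-c)+\sum_{m_0\le m<m_1}(\pi_{2m}-\pi_m)+(z-\pi_{m_1}).$$
We bound the inner product of each part with $w$.

- For the first part, use (5) with $\eta=1/(4\beta)$ and $|\pi_{m_0}-c|^2\le2|z-c|^2+2\epsilon_{m_0}^2$. The contribution is at most $|z-c|^2/(4\beta)+C\bar b\Lambda^6\kappa$.
- Each summand has length at most $2\epsilon_m$. Taking $\eta=(m/m_0)\Lambda^{-3/2}$ in (5) bounds its contribution by $C\bar b\Lambda^{9/2}\kappa$. There are at most $C\Lambda$ summands.
- The last part contributes at most $|w|\epsilon_{m_1}\le C\Lambda^{7/2}\kappa$.

This proves (6). By Proposition 1, the first term on its right side is at most $n\mathcal E(f)/2$. Substituting into the identity of that proposition and rearranging proves the theorem. ∎

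### C.2 Proof of Corollary 6

Apply Theorem 3 to the absolute convex hull of $\mathcal H$. No oracle for the hull is needed here, since the proof uses $W_\rho$ only through (2).

The hull has $\gamma(K)=nG$. Lemma 2(a) gives $\rho_j\le nG/j$, so $a_j\le n^{3/2}G$. Hence
$$\mathsf C_{\rm fin}(\boldsymbol\rho)\le\max_m\min\{m,n^{3/2}G/\sqrt m\}\le nG^{2/3}.$$
Since $\widehat L(\hat f)\le\widehat L(f^*)$, the risk bound follows.

To estimate $G$, refit over the original class with responses $f_0\pm ng_t$, and let $W^\pm$ be the two wild optimisms. By (1), $0\le\sum_tD_\psi(h(x_t),0)\le n/(2\alpha)$. Thus $\max\{W^+,W^-\}/n^2$ is within $1/(2\alpha n)$ of $\frac1n\sup_h|\sum_tg_th(x_t)|$. This last function is $n^{-1/2}$-Lipschitz and has mean $G$, so (F1) applies. ∎

## Appendix D: Proofs in Section 6

**Proof of Theorem 7.** Write $a_j=j^{3/2}\bar\rho_j$, and let $m$ attain the maximum defining $\kappa$. Then $2\le\kappa\le m$, and
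$$j\bar\rho_j\ge\kappa/\sqrt{mj}\qquad(j\le m).\tag{7}$$

**Step 1: parameters.** In case 1, take $P=L=1$ and $D=\lfloor m/2\rfloor$.

In case 2, choose $J\ge m$ with $a_J\ge\kappa\sqrt m$, and set
$$L=\lfloor J/m\rfloor,\qquad D=\min\{L,\lfloor m/2\rfloor\},\qquad P=\big\lfloor\lfloor m/2\rfloor/D\big\rfloor.$$
Then $PDL\le J/2$, and admissibility gives
$$j\bar\rho_j\ge J\bar\rho_J\ge\kappa\sqrt{m/J}\ge\kappa/\sqrt{2L}\qquad(j\le PDL).\tag{8}$$

In both cases, $PDL\le n/2$ and $m/6\le PD\le m/2$. Put $s=c_0\kappa/(m\sqrt{\log n})$, where $c_0\le1/8$ is a small absolute constant.

**Step 2: the class and the policy.** Split the first $PDL$ rounds into $P$ phases. Each phase has $D$ blocks of $L$ rounds. Write $\mathcal X=[n]\times[q]$.

For a round $t$ in block $i$ of a phase, assign a label $e_t(\nu)\in[q]$ to each $\nu\in\{\pm1\}^{i-1}$. Two strings $\sigma,\sigma'\in\{\pm1\}^D$ *collide* at $t$ if $\sigma_{<i}\ne\sigma'_{<i}$ but these prefixes have the same label.

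In case 1, choose injective labels, so there are no collisions. In case 2, choose the labels independently and uniformly. A given pair has at least $D$ collisions in a phase with probability at most $(n/q)^D=5^{-D}$. There are at most $4^D$ pairs. We can therefore fix labels in each phase so that every pair has fewer than $D$ collisions.

For $\sigma=(\sigma^1,\dots,\sigma^P)$ and $t$ in block $i$ of phase $r$, define
$$h_\sigma(t,e)=\frac s{\sqrt L}\,\sigma_i^r\,\mathbf 1\{e=e_t(\sigma^r_{<i})\}.$$
Set $h_\sigma=0$ in later rounds. Let $f^*(t,e)$ vanish for $t\le n/2$ and be constant for $t>n/2$, with its vector $u$ satisfying $|u|^2=sPD/8$. Let $\mathcal H$ be the absolute convex hull of $f^*$ and all the $h_\sigma$. Its members are bounded by $1$.

Let $\hat\sigma_i^r$ be the sign of the sum of the responses in block $i$ of phase $r$. During that block, the policy plays $x_t=(t,e_t(\hat\sigma^r_{<i}))$. After the last phase it plays $(t,1)$.

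**Step 3: the profile.** If $K\subset E+K'$, where $E$ is a subspace and $K'$ is symmetric, then splitting $z$ along $E$ and $E^\perp$ and using (F2) gives
$$\mathrm{df}(\rho)\le\tfrac12\dim E+\gamma(K')/\rho.$$
So it suffices, for each $j$, to arrange $\dim E\le j$ and $\gamma(K')\le j\bar\rho_j/2$. We always include $u$ in $E$. For $j>PDL$, include the first $PDL$ coordinate vectors and take $K'=\{0\}$. Assume now that $j\le PDL$.

Within a phase, $h_\sigma$ agrees with $h_{\hat\sigma}$ on all blocks before the first differing sign. It has the opposite sign on that block, and afterwards it vanishes except at collisions. Split its vector into the *collision part* and the remaining *prefix part*. In each phase, the prefix part takes at most $D+1$ values.

The collision parts occur only in case 2, and their $\ell_1$ norms are at most $PDs/\sqrt L$. Their absolute convex hull has width at most
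$$C\sqrt{\log n}\,ms/\sqrt L=Cc_0\kappa/\sqrt L\le Cc_0\,j\bar\rho_j,$$
by (F2) and (8). For the prefix parts, there are three possibilities.

- If $P>1$, we are in case 2 and $D=L$. Summing (F2) over phases bounds their width by $CPs\sqrt{D\log n}\le Cc_0\kappa/\sqrt L$. Apply (8) again.
- If $P=1$ and $j>D$, add the $D$ block indicators to $E$. All prefix parts then lie in $E$.
- If $P=1$ and $j\le D$, split the blocks into $j$ consecutive groups of at most $2D/j$ blocks. Add to $E$ the restrictions of $h_{\hat\sigma}$ to each of the first $j-1$ groups. Modulo $E$, each prefix part is supported on one group and has length at most $s\sqrt{m/j}$. By (F2) and (7), the remaining width is at most $Cc_0\kappa/\sqrt{mj}\le Cc_0\,j\bar\rho_j$.

For small enough $c_0$, this proves $\rho_j\le\bar\rho_j$.

**Step 4: the error of ERM.** The inner product of $w$ with the vector of $h_{\hat\sigma}$ is $s\sum_{i=1}^{PD}|Z_i|$, where the normalized block sums $Z_i$ are independent standard Gaussians. By the Paley–Zygmund inequality, it exceeds $sPD/4$ with probability at least $(\sqrt{2/\pi}-1/4)^2>1/4$. Independently, $\langle w,u\rangle\le0$ with probability $1/2$. Suppose both events occur.

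Let $K_0$ be the absolute convex hull of the vectors of the $h_\sigma$. Its elements are orthogonal to $u$ and have squared length at most $s^2PD\le sPD/8$. Put
$$M=\max_{z\in K_0}\langle w,z\rangle-\langle w,u\rangle>sPD/4.$$
Every element of $K$ has the form $\lambda u+z$ with $|\lambda|\le1$ and $z\in(1-|\lambda|)K_0$. ERM maximizes
$$\langle w,z\rangle-(1-\lambda)\langle w,u\rangle-\tfrac12|z|^2-\tfrac12(1-\lambda)^2|u|^2.$$
If $\lambda>1/2$, this is at most $M/2$. At $\lambda=0$, it can be made at least $M-sPD/8>M/2$. Hence ERM has $\lambda\le1/2$, and
$$\mathcal E(\hat f)\ge\frac{|u|^2}{8n}=\frac{sPD}{64n}\ge\frac{c_0\kappa}{384\,n\sqrt{\log n}}.\qquad∎$$

## Appendix E: Proofs of the Covering Lemmas

### E.1 Proof of Lemma 4

We construct forecasters for each $\rho\in\mathcal R$ and take the union. Put $N=20d\lceil\log n\rceil$ and $s=3\rho\sqrt{dN}$.

**Step 1: epochs.** Start with $t_0=0$. Given $t_{i-1}$ and linear functionals $\xi_1,\dots,\xi_{i-1}$, let
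$$V_{i-1}=\{h\in\mathcal H:\xi_l(h)=0\text{ for }l<i\}.$$
Epoch $i$ closes at the first time $t_i$ for which some $h\in V_{i-1}$ has $\sum_{t_{i-1}<t\le t_i}h(x_t)^2>s^2$. Choose such a function by a fixed rule. Scale it down to obtain $h_i\in V_{i-1}$ for which the sum equals $s^2$, and define
$$\xi_i(h)=\frac1s\sum_{t_{i-1}<t\le t_i}h_i(x_t)h(x_t).$$
This construction uses only the covariates seen so far. The functionals are represented by orthonormal vectors in $\mathbb R^n$, and
$$\xi_i(h_i)=s,\qquad\xi_l(h_i)=0\quad(l<i).\tag{9}$$

**Step 2: fewer than $N$ epochs close when $\mathrm{df}(\rho)\le d$.** The set $K$ contains no centered $4d$-dimensional ball of radius $\rho\sqrt d$. Indeed, a standard Gaussian vector in that dimension has mean length at least $\sqrt{8d/\pi}$, so such a ball would give
$$\mathrm{df}(\rho)\ge d\sqrt{8/\pi}-d/2>d.$$

Suppose $N$ epochs close. Then $N\le n$. Let $M=(h_i(x_t))\in\mathbb R^{n\times N}$, with singular values $s_1\ge\dots\ge s_N$. Its entries are bounded by $1$, so $s_1\le n$.

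By convexity and symmetry, $K$ contains $Ma$ whenever $|a|\le N^{-1/2}$. It therefore contains a $4d$-dimensional ball of radius $s_{4d}/\sqrt N$, and so $s_{4d}<s/3$.

On the other hand, (9) shows that a contraction applied to $M$ is triangular with diagonal entries $s$. Thus
$$s^N\le\prod_{l=1}^Ns_l\le n^{4d}(s/3)^{N-4d}.$$
Since $s\ge n^{-3}$, this gives $3^{N-4d}\le n^{16d}$, contradicting $N-4d\ge16d\log n$.

**Step 3: encoding.** Fix $h\in\mathcal H$. By (9), we can choose $\theta_1,\theta_2,\ldots\in[0,n^{-3}]$ successively, one for each closed epoch, so that
$$\tilde h=h+\sum_i\theta_ih_i$$
satisfies $\xi_i(\tilde h)\in sn^{-3}\mathbb Z$ for every $i$. There are at most $n$ epochs, so $\tilde h\in2\mathcal H$ and $\|\tilde h-h\|_\infty\le n^{-2}$.

For each closed epoch, record $\xi_i(\tilde h)$ and the value $h(x_{t_i})$ rounded to $n^{-2}\mathbb Z$. Since $|\xi_i(\tilde h)|\le2\sqrt n$, there are at most $n^{CN}$ possible records with fewer than $N$ epochs.

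**Step 4: decoding.** Each record defines a forecaster. It runs Step 1, and at a closing time it outputs the recorded value. At the other times in epoch $i$, it outputs $h'(x_t)$, where $h'\in2\mathcal H$ is chosen by a fixed rule to match the recorded values of $\xi_1,\dots,\xi_{i-1}$. It outputs $0$ whenever these instructions cannot be followed.

For the record of $h$, such an $h'$ exists and $(\tilde h-h')/4\in V_{i-1}$. By the closing rule, the sum of $(\tilde h-h')^2$ over the nonclosing times of an epoch is at most $16s^2$. Including the unfinished epoch, there are at most $N$ epochs. The distance to $h$ is at most
$$4s\sqrt N+n^{-3/2}\le Cd^{3/2}\rho\log n+1/n.$$
There are at most $|\mathcal R|\,n^{CN}$ forecasters, as required. ∎

### E.2 Proof of Lemma 5

Let $\theta\in(0,1/32]$ be a small absolute constant, fixed in Step 4, and put $k=\lceil8d/\theta\rceil$.

We first define the forecasters. Partition $[-1,1]$ into intervals of length $n^{-3}$. For every $k$-tuple of covariates and every $k$-tuple of intervals, select one member of $\mathcal H$ whose values at those covariates lie in those intervals, if one exists. Call the selected family $\mathcal H_k$.

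Let $R$ be the least odd integer exceeding $8\log n$. Let $\Pi_d^B$ consist of the pointwise medians of $R$ members of $\mathcal H_k$, evaluated at the current covariate. Then
$$\log|\Pi_d^B|\le CRk(b+\log n)\le Cbd\log^2n.$$
Now fix a design and a number $A$ satisfying the hypothesis.

**Step 1: linearizing a refit.** We show that if $\mathrm{df}(\rho)\le j$ and $j\ge1$, there is an orthogonal projection $Q$ with
$$\dim\ker Q\le8j,\qquad\gamma(QK)\le Cj\rho\log n.\tag{10}$$

Use the seminorm $\|v\|=\max_{z\in K}\langle v,z\rangle$. Let $z(g)$ be the projection of $\rho g$ onto $K$, and put $F(g)=g-z(g)/\rho$. The optimality condition for the projection gives
$$\|F(g)\|=\langle F(g),z(g)\rangle\le\Omega_\rho(g)/\rho.$$
By (3) and (F1), $(\mathbb E\Omega_\rho^2)^{1/2}\le Cj\rho^2$. With $H=\mathbb E[z(g)g^\top]/\rho$, inequality (F4) yields
$$\mathbb E\|(I-H)g\|\le Cj\rho\log n.$$

Bessel's inequality and (3) give $\|H\|_F^2\le\mathbb E|z(g)|^2/\rho^2\le2j$. Thus at most $8j$ singular values of $H$ exceed $1/2$, and at most $8j$ singular values of $I-H$ are below $1/2$. It follows that $(I-H)(I-H)^\top\succeq Q/4$ for a projection $Q$ with $\dim\ker Q\le8j$. Since $\gamma(QK)=\mathbb E\|Qg\|$, (F2) proves (10).

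**Step 2: tolerances for the design points.** Let $j_i=2^id$ for $0\le i\le i_*$, where $i_*$ is the first index with $j_{i_*}\ge n$. Apply (10) with $\rho=Aj_i^{-3/2}$ to obtain projections $Q_i$.

Let $E_i=\ker Q_0+\dots+\ker Q_i$ and $E_{i_*+1}=\mathbb R^n$. Let $\Delta_i$ be the orthogonal projection onto $E_{i+1}\cap E_i^\perp$. Then $\operatorname{rank}\Delta_i\le32j_i$ and $\Delta_i\preceq Q_i$. Define
$$S=\sum_{i=0}^{i_*}j_i^{-1/2}\Delta_i,\qquad K'=\Big\{\sum_{i=0}^{i_*}j_i^{1/2}\Delta_iz:z\in K\Big\}.$$
By (10) and (F2),
$$K\subset E_0+SK',\qquad\|S\|_F^2\le C\log n,\qquad\gamma(K')\le\Gamma:=CA\log^2n.$$
Write $S_t$ for row $t$ of $S$, and set
$$\lambda=\frac{\Gamma}{\theta^{3/2}k},\qquad\tau_t=\lambda|S_t|+n^{-3}.$$
These tolerances satisfy
$$|\tau|\le C(A/d)\log^{5/2}n+n^{-5/2}.\tag{11}$$

**Step 3: few patterns on any small sample.** Fix $t_1,\dots,t_{2k}\in[n]$, allowing repetitions. For $z\in K$, write $\zeta_l=z_{t_l}/\tau_{t_l}$. We construct a family of at most $\exp(C\theta k\log(e/\theta))$ subsets of $[2k]$, with $C$ independent of $\theta$. For every $z\in K$, some member $B$ of this family will satisfy
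$$\{l:|\zeta_l|>3\}\subset B\subset\{l:|\zeta_l|>1\}\tag{12}$$
after at most $\theta k$ indices are discarded.

The matrix $\Phi$ with rows $S_{t_l}/\tau_{t_l}$ has $\|\Phi\|_F^2\le2k/\lambda^2$. Remove its top $\lfloor\theta k\rfloor$ singular components. The remainder $\Phi'$ has $\|\Phi'\|_{\rm op}^2\le2/(\lambda^2\theta)$, so $\gamma(\Phi'K')\le\sqrt2\,\theta k$ by (F2).

All the vectors $\zeta$ therefore lie in $E+\Phi'K'$, where $E\subset\mathbb R^{2k}$ is a subspace of dimension at most $8d+\theta k\le2\theta k$. By (F3), $\Phi'K'$ has a cover of radius $\sqrt{\theta k}$ with at most $e^{C\theta k}$ centers.

Thus each $\zeta$ is within $\sqrt{\theta k}$ of some $u+q$, where $u\in E$ and $q$ is a center. The two vectors differ by more than $1$ in at most $\theta k$ coordinates. The set $B=\{l:|u_l+q_l|>2\}$ satisfies (12) outside those coordinates. By (F5), each center produces at most $(e/\theta)^{4\theta k}$ such sets. This gives the stated count.

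**Step 4: a weak reconstruction.** Let $\mu$ be any distribution on $[n]$. Call $T\in[n]^k$ *good* if every $z\in K$ with $|z_t|\le\tau_t$ on $T$ satisfies
$$\mu\{t:|z_t|>3\tau_t\}\le1/4.$$
We show that a good tuple exists.

Draw $T,T'$ independently from $\mu^k$. If $T$ is not good, fix a witness $z$. By Hoeffding's inequality, with conditional probability at least $1/2$, at least $k/8$ entries of $T'$ have $|z_t|>3\tau_t$. By (12), some set in the family for $(T,T')$ then has at least $k/8-2\theta k\ge k/16$ more members in $T'$ than in $T$.

Condition on the $k$ unordered pairs formed by corresponding entries of $T$ and $T'$, and construct the family for one fixed ordering of these $2k$ entries. Each pair is divided between the two samples by an independent fair swap. For a fixed set, the imbalance above has probability at most $e^{-k/512}$. Hence
$$\mathbb P(T\text{ is not good})\le2\exp\big(C\theta k\log(e/\theta)-k/512\big).$$
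Since $k\ge8/\theta$, this is less than $1$ for sufficiently small $\theta$.

**Step 5: voting.** Fix $h\in\mathcal H$. For $T\in[n]^k$, let $h_T\in\mathcal H_k$ be the function selected for the covariates $(x_t)_{t\in T}$ and the intervals containing the values of $h$ there. The function $(h-h_T)/2$ belongs to $\mathcal H$, and its absolute value at $x_t$ is at most $n^{-3}\le\tau_t$ for $t\in T$. By Step 4, for every $\mu$ there is a $T$ with
$$\mu\{t:|h(x_t)-h_T(x_t)|>6\tau_t\}\le1/4.$$

The minimax theorem for finite games now gives a distribution over $T$ under which, for every $t$,
$$\mathbb P_T\big(|h(x_t)-h_T(x_t)|>6\tau_t\big)\le1/4.$$
Draw $R$ tuples independently from this distribution. At a given $t$, the median of the corresponding functions errs by more than $6\tau_t$ with probability at most $e^{-R/8}<1/n$. Some member of $\Pi_d^B$ is therefore within $6\tau_t$ of $h$ at every design point. Its distance to $h$ is at most $6|\tau|$, and (11) completes the proof. ∎
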